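# Near-Isometric Downsampling of Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling an image with stride $s$ divides every distance by $s$, up to rounding. Known reductions of general graphs are far from this behavior. Coarsening by maximal $k$-independent sets may shrink some distances by a factor $k$ and leave others unchanged, and clustering by random shifts rescales even very long distances only up to a factor $\Theta(\log n)$.

We show that the guarantee of regular data holds on every graph, up to a factor $1+\varepsilon$ and a polylogarithmic additive term. For every stride $s$, every connected $n$-node graph $G$ has a partition into $O(1+n/(\varepsilon s))$ connected clusters of diameter less than $s$ whose quotient $H$ satisfies
$$d_G/s-1\le d_H\le(1+\varepsilon)\,d_G/s+(\log n)^{O(\log(1/\varepsilon))}.$$
This follows from an extension of heavy-path decomposition from trees to all graphs: the nodes can be partitioned into shortest paths so that any two nodes are joined by a $(1+\varepsilon)$-approximate shortest path that changes part only $(\log n)^{O(\log(1/\varepsilon))}$ times. We prove that both bounds are optimal up to the constant in the exponent.

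## 1 Introduction

A downsampled signal is a scale model of the original. If an image is pooled in $s\times s$ windows, two pixels at distance $d$ end up at distance $d/s\pm1$. This holds in every region and for every stride, and it is the reason why pooling enlarges all the receptive fields of a convolutional network by the same factor.

Bacciu, Conte, and Landolfi (2023) asked for a counterpart of this operation on graphs, which have neither a regular structure nor a natural order of their nodes. Their method selects a maximal $k$-independent set ($k$-MIS) and contracts a cluster around each selected node. It reproduces pooling on diagonal grids, and on every graph the reduced graph $H$ satisfies
$$d_H\le d_G\le(2k+1)\,d_H+2k.$$
These bounds leave the scale factor anywhere between $1$ and $2k+1$, and the factor does vary. On a long path, the method divides distances by about $k+1$ or more. Now attach a pendant path of length $k$ to each node, and rank the tips first. The clusters are the pendant paths, and distances along the original path do not shrink at all.

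The best general guarantee we know of is for the clustering of Miller, Peng, and Xu (2013). Chang et al. (2020) proved that it rescales distances up to a factor $O(\log n)$, and observed that this loss persists at long distances. Chang, Dani, and Hayes (2024) proved that every clustering loses a factor $\Omega(\log^{1/3}n)$ on some graph, and obtained constant distortion under a bounded growth assumption. These results suggest that uniform rescaling requires some regularity of the graph.

We show that it does not. The unavoidable distortion is confined to pairs that are a polylogarithmic number of clusters apart, and all longer distances can be rescaled almost exactly. Our results are as follows.

- We introduce *line partitions*, which play the role of the rows of an image, and a coarsening method that strides along them (Section 3).
- We prove that every graph has a line partition in which $(1+\varepsilon)$-approximate shortest paths change line at most $(\log n)^{O(\log(1/\varepsilon))}$ times. It can be computed in expected polynomial time (Theorem 1).
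- We deduce that every graph can be downsampled by every stride with multiplicative distortion $1+\varepsilon$ and an additive error of the same order. A single line partition serves all strides (Theorem 2).
- We prove a matching lower bound $(\log n)^{\Omega(\log(1/\varepsilon))}$, which holds for connected clusters of any shape whose diameter is less than the stride (Theorem 3).

## 2 Notation and Definitions

Unless stated otherwise, $G=(V,E)$ is a connected, undirected, unweighted graph with $n\ge4$ nodes. Logarithms are in base 2. We write $d(u,v)$ for distance, with a subscript when the graph is not clear, and $|W|$ for the number of edges of a walk $W$. The ball of radius $r$ around $v$ is $N_r[v]$. The power $G^k$ joins the nodes at distance at most $k$ in $G$.

A set is *$r$-independent* if its nodes have pairwise distance greater than $r$. If $R$ is a maximal $r$-independent subset of $T$, then every node of $T$ is within distance $r$ of $R$.

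Given a partition of $V$ into *clusters*, $\rho(v)$ denotes the cluster of $v$. The *reduced graph* $H$ has the clusters as nodes, two of them being adjacent when an edge of $G$ joins them.

**Definition 1.** An *$(s,\varepsilon,\beta)$-downsampling* of $G$ is a partition into clusters, each inducing a connected subgraph of diameter at most $s-1$, such that for all $u,v\in V$
$$d_H(\rho(u),\rho(v))\le(1+\varepsilon)\,d_G(u,v)/s+\beta .$$

**Remark 1.** In such a partition, a path of length $h$ from $\rho(u)$ to $\rho(v)$ lifts to a path from $u$ to $v$ of length less than $s(h+1)$ that changes cluster exactly $h$ times. In particular $d_H(\rho(u),\rho(v))>d_G(u,v)/s-1$, so the guarantee is two-sided.

**Definition 2.** A *line partition* is a partition of $V$ into shortest paths of $G$, called *lines*. A line may be a single node. A *transfer* is an edge of $G$ that belongs to no line. The partition is an *$(\varepsilon,\beta)$-line partition* if any two nodes $u,v$ are joined by a walk of length at most $(1+\varepsilon)d(u,v)$ with at most $\beta$ transfers.

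## 3 Graph Coarsening with Line Partitions

**Coarsening algorithm.** Each line is a one-dimensional signal, so it can be pooled in the usual way. Short lines leave small clusters, which we merge to make the reduced graph small.

> **Algorithm 1.** Given a line partition of $G$, an integer stride $s\ge1$, and $0<\varepsilon\le1/2$:
>
> 1. Set $t=\lceil\varepsilon s/8\rceil$ and $b=s-2(t-1)$. If $n<t$, return the single cluster $V$.
> 2. Cut each line into consecutive *blocks* of $b$ nodes, the last one possibly shorter. Each block with at least $t$ nodes is a *seed*.
> 3. While the nodes outside the seeds induce a component with at least $t$ nodes, grow a connected union of its blocks, one block at a time, until it has at least $t$ nodes. Make this union a seed.
> 4. Attach each remaining component to an adjacent seed, and return the enlarged seeds.

**Node ordering.** Writing the lines one after another gives an ordering of the nodes, analogous to the raster order of an image. In this ordering, any two nodes are joined by a nearly shortest path made of at most $\beta+1$ intervals. The ordering does not depend on the stride. Moreover, the blocks of size $b$ refine those of size $b'$ whenever $b$ divides $b'$, so the block sizes $1,2,4,\dots$ give a nested pyramid of reductions.

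## 4 Theoretical Analysis and Results

All proofs are given in the Supplementary Material.

**Regular downsampling.** On a diagonal grid, where the distance is the Chebyshev distance, pooling by cubes of side $s$ is an $(s,0,1)$-downsampling. Definition 1 asks for an approximate form of this metric property, with no further condition on the shape of the clusters. Striding along lines provides it.

**Proposition 1.** *For every integer $b\ge1$, cutting the lines of an $(\varepsilon,\beta)$-line partition into blocks of $b$ nodes gives a $(b,\varepsilon,2\beta+1)$-downsampling.*

**Distances in the reduced graph.** A tree has a $(0,O(\log n))$-line partition, given by its heavy paths. Our main result gives an approximate version of this in every graph.

**Theorem 1.** *For every $0<\varepsilon\le1/2$, every connected $n$-node graph has an $(\varepsilon,\beta)$-line partition with*
$$\beta=(\log n)^{O(\log(1/\varepsilon))}.$$
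*It can be computed in expected polynomial time.*

**Theorem 2.** *For every $0<\varepsilon\le1/2$ and every integer $s\ge1$, every connected $n$-node graph has an $(s,\varepsilon,\beta)$-downsampling with at most $\max\{1,8n/(\varepsilon s)\}$ clusters, where $\beta=(\log n)^{O(\log(1/\varepsilon))}$ does not depend on $s$.*

Thus $s\cdot d_H$ is within a factor $1\pm2\varepsilon$ of $d_G$ for all pairs at distance at least $s(\beta+1)/\varepsilon$.

**Algorithm discussion and complexity.** The difficulty in Theorem 1 is that lines must be disjoint. A hopset supplies a family of paths from which all nearly shortest paths can be assembled. However, one of these paths may cross very many others, and at each crossing one of the two paths has to be cut. We therefore build a *thin* family, in which each path meets few longer ones. Giving priority to longer paths then produces the lines (Lemma 1).

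We first build a thin family that connects all pairs with polylogarithmic stretch $\sigma$ (Lemma 3). Next, for each power of two $k$, we select a locally sparse set of *fast* edges of $G^k$, such that long distances can be traveled almost entirely on fast edges (Proposition 2). The few remaining steps can afford the stretch $\sigma$.

The selection of fast edges has $O(\log\log n)$ levels of recursion, and the detours made at different levels must not accumulate. We ensure this by a dichotomy. A walk may be replaced by a similar walk that starts with a long run of fast edges, and then this run pays for the detour. If no such replacement exists, the walk already passes next to a much sparser set near both of its ends, and it enters that set almost for free.

The algorithm is sequential, and we have not optimized its running time or the constant in the exponent of $\beta$, which is large.

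**Bounds on the additive error.** The exponent of $\log n$ must grow as $\log(1/\varepsilon)$, even if the clusters are not paths and their number is unrestricted.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $2^{-\sqrt{\log n}}\le\varepsilon\le10^{-3}$, and let $2\le s\le\sqrt n$ be an integer. Then there is a connected $n$-node graph on which every $(s,\varepsilon,\beta)$-downsampling, and every $(\varepsilon,\beta)$-line partition, has*
$$\beta\ge(\log n)^{c\log(1/\varepsilon)}.$$

In particular, polylogarithmic $\beta$ is impossible with $\varepsilon=0$.

## 5 Related Works

**Graph coarsening and clustering.** Soo, Khoussainov, and Linz (2021) study reductions that are quasi-isometries, including one based on maximal independent sets. Bernstein et al. (2017) study contractions under a lower bound on the contracted distances.

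The closest results to Theorem 2 are those of Chang et al. (2020) and Chang, Dani, and Hayes (2024). The former show that random shifts at scale $R$ give $\Omega(d_G/(R\log n))\le d_H\le O(d_G/R)$ for $d_G=\Omega(R\log^2n)$. The latter obtain constant distortion on graphs of uniformly bounded independence, using Voronoi cells of a $k$-MIS. Theorem 2 reduces the multiplicative gap to $1+\varepsilon$ on all graphs, at the price of an additive term. It does not improve their bounds for nearby pairs, so it does not determine the optimal purely multiplicative distortion.

**Path decompositions.** Heavy-path decomposition is due to Sleator and Tarjan (1983). Chen et al. (2025) extend it to general directed graphs with a single root: they combine prescribed paths into an arborescence with logarithmically many switches. Theorem 1 concerns all pairs at once and also controls lengths. Lemma 2 halves a set of active nodes in rounds, much as their algorithm does, and Lemma 4 uses the doubling argument of heavy paths.

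**Spanners and hopsets.** Guarantees of type $(1+\varepsilon,\beta)$ originate with spanners and emulators (Elkin and Peleg 2004; Thorup and Zwick 2006), and are closely related to hopsets (Elkin and Neiman 2016b). These objects do not require disjoint paths. We borrow from them the doubly exponential density thresholds and the jump from the first to the last dense node of a walk.

We also use consistent tie-breaking (Coppersmith and Elkin 2006), the greedy Steiner tree (Imase and Waxman 1991), and the separated cores of exponentially shifted clusters (Miller, Peng, and Xu 2013; Elkin and Neiman 2016a).

The recursive graph in our lower bound is a variant of the hierarchy of Abboud, Bodwin, and Pettie (2017). Products of layered graphs appear in Hesse (2003) and Abboud and Bodwin (2017). Here we multiply shifted copies of the hierarchy, so that the designated paths branch at almost every step.

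## 6 Conclusions

Every graph can be downsampled by any stride so that all long distances are rescaled almost exactly. The operation is the same as on regular data, a stride along a fixed ordering, and its optimal additive error is $(\log n)^{\Theta(\log(1/\varepsilon))}$ in the range of Theorem 3.

These results are theoretical, and we make no claim about accuracy on learning tasks. It remains open whether good line partitions can be computed with the near-linear work and small depth of $k$-MIS pooling, and whether Theorem 3 holds without the bound on the diameter of the clusters.

# Supplementary Material

## A Deferred Proofs

### A.1 From lines to downsampling

*Proof of Proposition 1.* Each block is a path of diameter at most $b-1$. Given $u,v$, take the walk of Definition 2. Removing its transfers leaves at most $\beta+1$ walks, each inside one line. If such a walk has length $w$, the blocks of its ends are at distance at most $w/b+1$ in $H$. Each transfer adds at most 1. The total is at most $(1+\varepsilon)d(u,v)/b+2\beta+1$. ∎

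*Proof of Theorem 2.* Run Algorithm 1 on an $(\varepsilon/2,\beta')$-line partition from Theorem 1. The case $n<t$ is immediate. Otherwise a seed exists, and by connectivity every component in step 4 is adjacent to a seed. Every cluster has at least $t$ nodes, so there are at most $8n/(\varepsilon s)$ clusters.

Since $2(t-1)<\varepsilon s/4$, we have $b>(1-\varepsilon/4)s$ and $2(t-1)\le b$. A seed from step 3 has at most $2(t-1)$ nodes, so every seed has diameter at most $b-1$. Each attached component has at most $t-1$ nodes. Hence every cluster has diameter at most $b-1+2(t-1)=s-1$.

The clusters are unions of blocks, and merging blocks does not increase distances in the reduced graph. By Proposition 1,
$$d_H\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\cdot\frac{d_G}{s}+2\beta'+1\le(1+\varepsilon)\frac{d_G}{s}+2\beta'+1.\qquad∎$$

### A.2 Thin families

Number the edges of $G$ from 1, and give the $i$-th edge the perturbed length $1+2^{-i}$. Every pair of nodes then has a unique path of minimum perturbed length, which we call *canonical*. Canonical paths are shortest paths of $G$, and their subpaths are canonical. Consequently, two canonical paths that meet do so in a common subpath.

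A family $\mathcal F$ of canonical paths is *$F$-thin* if every path $Q$ of $G$ meets at most $F$ members of length at least $|Q|$. We use two immediate facts.

- The union of an $F$-thin family and an $F'$-thin family is $(F+F')$-thin.
- Canonical paths of length at most $r$ at pairwise distance greater than $r$ form a 1-thin family.

A *route* in $\mathcal F$ is a walk written as a concatenation of *pieces*. Each piece is a single edge of $G$ or a subpath of a member of $\mathcal F$.

**Lemma 1.** *If $\mathcal F$ is $F$-thin, there is a line partition in which each member of $\mathcal F$ contains at most $2F$ transfers.*

*Proof.* Order $\mathcal F$ by non-increasing length. The *owner* of a node is the first member containing it. For each member $P$, take as lines the maximal subpaths of $P$ whose nodes are all owned by $P$. Nodes without an owner are single-node lines.

Fix $P\in\mathcal F$. Mark an edge of $P$ if some earlier member contains exactly one of its ends. At most $F$ earlier members meet $P$, each in a subpath, so at most $2F$ edges are marked. The ends of an unmarked edge have the same owner $Q$. As $Q$ is a shortest path containing both ends, it contains the edge. Hence this edge lies on a line. ∎

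### A.3 Routes with polylogarithmic stretch

**Lemma 2.** *Let $R$ be a maximal $r$-independent subset of $T\subseteq V$. There is an $O(\log^2n)$-thin family in which every node of $T$ reaches $R$ by at most $\log n+1$ moves. Here a move is a route between two nodes of $T$, with length at most $2r$ and $O(\log n)$ pieces.*

*Proof.* We work in rounds with a set $U$ of active nodes, initially $T\setminus R$. At the start of each round, set $S=R$. For each $u\in U$ in turn, let $P_u$ be the canonical path from $u$ to a nearest node $z_u$ of $S$, and then add the nodes of $P_u$ to $S$. Note that $|P_u|\le r$.

For $h\ge0$, the *$h$-segment* of $P_u$ consists of its nodes whose distance from $z_u$ lies in $[2^h,2^{h+1})$. Add all nonempty segments to the family. Since $z_u$ is nearest to $u$, it is also a nearest node of $S$ for every node of $P_u$, at the time $P_u$ is chosen. So the $h$-segment of $P_u$ is at distance at least $2^h$ from all earlier paths of the round. Its length is at most $2^h-1$. Therefore the $h$-segments of one round are 1-thin, and all the segments of the round are $O(\log n)$-thin. Every subpath of $P_u$ is a route with $O(\log n)$ pieces.

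The *parent* of $u$ is $z_u$ if $z_u\in R$. Otherwise it is an earlier node $u'\in U$ with $z_u\in P_{u'}$. In either case $u$ reaches its parent by one move: it follows $P_u$ and then, if needed, follows $P_{u'}$ back to $u'$.

The parents define a forest rooted at $R$. Split $U$ by the parity of the depth in this forest, and deactivate the larger class. The parent of a deactivated node is in $R$ or is still active. After at most $\log n+1$ rounds, $U$ is empty. To reach $R$, move repeatedly from the current node to the parent it had when it was deactivated. This uses at most one move per round. ∎

**Lemma 3.** *There are an $O(\log^5n)$-thin family and a number $1\le\sigma=O(\log^2n)$ with the following property. For every power of two $k<2n$, any two nodes at distance at most $k$ are joined by a route of length at most $\sigma k$ with $O(\log^3n)$ pieces.*

*Proof.* Fix $k$. In one *trial*, each node $c$ draws an independent exponential variable $\delta_c$ of mean $8k$. Put $f_c(v)=d(v,c)-\delta_c$. Say that $c$ *wins $v$ by $a$* if $f_c(v)+a<f_{c'}(v)$ for all $c'\ne c$. The *core* with *center* $c$ is the set of nodes that $c$ wins by $6k$. Each $f_c$ changes by at most 1 along an edge. Cores have the following properties.

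1. Distinct cores are at distance greater than $6k$. Indeed, between the cores of $c$ and $c'$, the function $f_c-f_{c'}$ changes by more than $12k$.
2. A shortest path from a node of a core to its center $c$ stays in the core, because $f_c$ drops by 1 at each step.
3. If $v$ is in the core of $c$, then $d(v,c)\le\delta_c$, because $f_c(v)\le f_v(v)\le0$.
4. For each $u$, the ball $N_k[u]$ lies in one core with probability at least $1/e$.

For the last property, it suffices that some $c$ wins $u$ by $8k$. Given the other variables, there is a real $a$ such that $c$ wins $u$ by $0$ exactly when $\delta_c>a$, and by $8k$ exactly when $\delta_c>a+8k$. We have $\Pr[\delta_c>a+8k]\ge e^{-1}\Pr[\delta_c>a]$ for every $a$. Summing over $c$ proves the property, since almost surely exactly one node wins $u$ by $0$.

By a union bound, $O(\log n)$ independent trials satisfy the following with probability at least $1/2$: every ball $N_k[u]$ lies in a core of some trial, and all the $\delta_c$ are $O(k\log n)$. Fix such trials.

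For each trial, let $T$ be the union of its cores, and repeat the following two steps.

- Choose a maximal $3k$-independent subset $R$ of $T$, and add the family of Lemma 2. A move joins nodes of $T$ at distance at most $6k$, so by property 1 its two ends are in the same core.
- From each node of $R$, follow the canonical path toward its center for $k$ steps, or until the center is reached. Add these paths to the family, and let $T$ be the set of their last nodes. By property 2, the paths stay in their cores. They have length at most $k$ and pairwise distance greater than $k$, so they are 1-thin.

Since $R\subseteq T$, each repetition lowers the largest distance from a node of $T$ to its center by at least $k$, or makes it zero. By property 3, we may stop after $O(\log n)$ repetitions. Every node of a core then has a route to its center, of length $O(k\log^2n)$ and with $O(\log^3n)$ pieces. Two nodes at distance at most $k$ share a core in some trial, and we join them through its center.

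Each repetition adds an $O(\log^2n)$-thin family. There are $O(\log n)$ repetitions per trial, $O(\log n)$ trials per value of $k$, and $O(\log n)$ values of $k$. ∎

### A.4 Fast edges

In this subsection, $\Gamma$ is any connected graph on the node set $V$, and all distances and balls refer to $\Gamma$. We will declare some of its edges *fast*. The *load* of a set of edges is the largest number of them having both ends in one ball of radius 2. Load is subadditive under unions.

The first lemma leads every node to a set of roots, using independent sets ranked by weight.

**Lemma 4.** *For every nonempty $R\subseteq V$, there are a set of fast edges of load at most 5 and a map $\varphi:V\to R$ with the following property. Each node $v$ is joined to $\varphi(v)$ by a walk consisting of $d(v,R)$ fast edges and at most $4\log n$ further edges.*

*Proof.* Put one token on each node. Let *layer $h$* be the set of nodes at distance $h$ from $R$. Process the layers $h\ge1$ in decreasing order, as follows.

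Rank the nodes of the layer by the number of tokens they hold, largest first, and greedily select a maximal 4-independent subset. Each unselected node of the layer is within distance 4 of a selected node that holds at least as many tokens. It sends its tokens there along a shortest path, in a *sideways move*. Then each selected node sends all its tokens to a neighbor in layer $h-1$, along an edge that we declare fast.

Let $\varphi(v)$ be the final position of the token of $v$. A sideways move at least doubles the size of the pile containing a token, so each token makes at most $\log n$ such moves. This gives the required walk.

A ball of radius 2 meets at most five layers, and contains at most one selected node from each. Each selected node creates one fast edge, so the load is at most 5. ∎

Fix $0<\varepsilon\le1/2$ and $\sigma\ge1$. A fast edge costs 1, and every other edge costs $\sigma$. Let $\operatorname{cost}(u,v)$ be the least cost of a walk from $u$ to $v$. This is a metric, and declaring more edges fast does not increase it. Define
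$$q=\lceil160/\varepsilon\rceil,\qquad g=3q,\qquad m=g^2,\qquad \ell_j=m^j\lceil4\log n\rceil,$$
$$I=\lceil\log_{9/8}\log n\rceil,\qquad J=2I+1+\lceil\log\sigma\rceil,\qquad B=\ell_J .$$

**Proposition 2.** *There is a set of fast edges of load at most $B^{25}$ such that, whenever $d(u,v)\le B$,*
$$\operatorname{cost}(u,v)\le(1+\varepsilon)\,d(u,v)+\varepsilon B.$$

*Proof.* Set
$$\nu_i=B^{12(9/8)^i},\qquad A(i,j)=\sigma\ell_0\,m^ig^j .$$
Call $X\subseteq V$ *$(i,j)$-sparse* if every ball of radius $10\ell_j$ contains at most $\nu_i$ nodes of $X$. The *excess* of a walk $W$ from $u$ to $v$ is
$$\operatorname{ex}(W)=\operatorname{cost}(u,v)-(1+\varepsilon)|W|.$$
Excess is subadditive under concatenation and invariant under reversal.

**Claim.** *Let $0\le i\le I$ and $0\le j\le J$, and let $X$ be $(i,j)$-sparse. There is a set of fast edges of load at most $4^jB^{24}$ for which every walk in $\Gamma[X]$ of length at most $\ell_j$ has excess at most $A(i,j)$.*

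The claim implies the proposition. Indeed, $\nu_I\ge n$, so $V$ is $(I,J)$-sparse. Moreover $4^J\le B$, and
$$A(I,J)=\sigma B\,g^{2I-J}\le B/g\le\varepsilon B.$$

We prove the claim by induction on $j$. If $j=0$, no fast edges are needed, as the walk costs at most $\sigma\ell_0$. If $i=0$, declare all edges of $\Gamma[X]$ fast, which gives load at most $\nu_0^2=B^{24}$.

Now let $i,j\ge1$. Write $\ell=\ell_j$ and $r=\ell_{j-1}$, so that $\ell=mr$ and $m\ge41$.

*Dense nodes.* Call $x\in X$ *dense* if $|X\cap N_{20r}[x]|>\nu_{i-1}$, and let $X_0$ be the set of the other nodes of $X$. A ball of radius $10r$ containing a node $x\in X_0$ is contained in $N_{20r}[x]$. Hence $X_0$ is $(i-1,j-1)$-sparse.

Let $R$ be a maximal $40r$-independent subset of the dense nodes. The balls of radius $20r$ around its nodes are disjoint, and each contains more than $\nu_{i-1}$ nodes of $X$. Since $X$ is $(i,j)$-sparse, for every $v$ we have
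$$|R\cap N_{5\ell}[v]|\le M:=\nu_i/\nu_{i-1}=\nu_{i-1}^{1/8}.\tag{1}$$
If $R\neq\emptyset$, apply Lemma 4 to $R$ and declare its edges fast. Every dense node $x$ then satisfies
$$d(x,\varphi(x))\le41r,\qquad \operatorname{cost}(x,\varphi(x))\le40r+\sigma\ell_0.\tag{2}$$

*Representative walks.* A *candidate* is a walk in $\Gamma[X]$ from a dense node $u$ to a dense node $v$, of length $t$ with $2qr\le t\le\ell$. Its *type* is $(\varphi(u),\varphi(v),t)$, and its *head* is its initial subwalk of length $qr$.

Choose an inclusion-maximal family $\mathcal Q$ of candidates that have distinct types and whose heads are at pairwise distance greater than 4. Declare the edges of these heads fast. A ball of radius 2 meets at most one head, so this adds load at most $qr\le B$.

Let $Y$ be the set of nodes on the walks of $\mathcal Q$. For all $y,y'\in Y$ with $d(y,y')\le2\ell$, including $y=y'$, fix one shortest path between them. Let $X_1\supseteq Y$ be the set of nodes on these paths.

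We check that $X_1$ is $(i-1,j-1)$-sparse. If one of the fixed paths meets $N_{10r}[v]$, its ends lie in $Y\cap N_{3\ell}[v]$. If a walk of $\mathcal Q$ meets $N_{3\ell}[v]$, its ends lie in $N_{4\ell}[v]$, and by (2) the two roots in its type lie in $N_{5\ell}[v]$. Types are distinct, so by (1) there are at most $M^2\ell$ such walks. Therefore $|Y\cap N_{3\ell}[v]|\le2M^2\ell^2$, and
$$|X_1\cap N_{10r}[v]|\le(2M^2\ell^2)^2\cdot3\ell\le\nu_{i-1}^{1/2}B^6\le\nu_{i-1}.$$

*Recursion.* Apply the induction hypothesis to $X$ with parameters $(i,j-1)$, and to each of $X_0$ and $X_1$ with parameters $(i-1,j-1)$. Declare all three resulting sets fast. The total load is at most
$$3\cdot4^{j-1}B^{24}+B+5\le4^jB^{24}.$$

Put $A=A(i,j-1)=m\,A(i-1,j-1)$, and note that $A\ge\sigma\ell_0\ge8\sigma$. Splitting walks into parts of length at most $r$ gives the following bounds for every integer $c\ge1$.

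- **(a)** A walk in $\Gamma[X]$ of length at most $cr$ has excess at most $cA$.
- **(b)** A walk in $\Gamma[X_0]$ or in $\Gamma[X_1]$ of length at most $c\ell$ has excess at most $cA$.

*Bounding the excess.* Consider a walk in $\Gamma[X]$ of length at most $\ell$. If it has no dense node, its excess is at most $A$ by (b). Otherwise, let $W$ be its subwalk from the first to the last occurrence of a dense node.

The part preceding $W$ is trivial or consists of a walk in $\Gamma[X_0]$ and one more edge. Its excess is at most $A+\sigma\le2A$, and the same holds for the part following $W$. It now suffices to show that
$$\operatorname{ex}(W)\le(2q+5)A,$$
because then the whole walk has excess at most $(2q+9)A\le gA=A(i,j)$.

**Case 1: $|W|<2qr$.** By (a), $\operatorname{ex}(W)\le2qA$.

In the remaining cases, both $W$ and its reverse are candidates.

**Case 2: $W$ or its reverse has the type of some $Q\in\mathcal Q$.** By symmetry, assume that $W$ does. Travel from the first node of $W$ to the first node of $Q$ through their common root, then to the last node of $Q$, and then to the last node of $W$ through their common root.

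By (2), the four trips to or from a root cost at most $160r+4A$ in total. The head of $Q$ costs $qr$. The rest of $Q$ is a walk in $\Gamma[X_1]$ of length $|W|-qr$, so by (b) the cost between its ends is at most $(1+\varepsilon)(|W|-qr)+A$. Hence
$$\operatorname{ex}(W)\le160r-\varepsilon qr+5A\le5A.$$

**Case 3: neither type occurs in $\mathcal Q$.** By maximality of $\mathcal Q$, the head of $W$ contains a node $x$ within distance 4 of some $y\in Y$. Likewise, the head of the reverse of $W$ contains a node $x'$ within distance 4 of some $y'\in Y$.

Since $|W|\ge2qr$, we can write $W=W_1W_2W_3$, where $W_2$ goes from $x$ to $x'$ and $|W_1|,|W_3|\le qr$. By (a), $\operatorname{ex}(W_1)+\operatorname{ex}(W_3)\le2qA$.

We have $d(y,y')\le|W_2|+8\le2\ell$, so $\Gamma[X_1]$ contains a shortest path from $y$ to $y'$. By (b),
$$\operatorname{cost}(x,x')\le8\sigma+(1+\varepsilon)(|W_2|+8)+2A.$$
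Thus $\operatorname{ex}(W_2)\le8\sigma+12+2A\le5A$, and $\operatorname{ex}(W)\le(2q+5)A$. This proves the claim. ∎

### A.5 Existence of line partitions

*Proof of Theorem 1.* We obtain stretch $1+6\varepsilon$, and the theorem follows on replacing $\varepsilon$ by $\varepsilon/6$.

Take $\sigma$ from Lemma 3, and let $B$ be as in Section A.4. Since $J=O(\log\log n)$ and $g=O(1/\varepsilon)$,
$$\max\{\log n,1/\varepsilon\}\le B\le(\log n)^{O(\log(1/\varepsilon))}.$$
If $B\ge n$, the partition into single nodes suffices. So assume $B<n$.

*The family.* For every power of two $k<2n$, apply Proposition 2 to $\Gamma=G^k$. Let $\mathcal F_k$ consist of the canonical paths of $G$ that join the two ends of a fast edge. These paths have length at most $k$.

Suppose that a path $Q$ meets a member of $\mathcal F_k$ of length at least $|Q|$, and fix $v\in Q$. Both ends of that member are within distance $2k$ of $v$ in $G$, hence within distance 2 of $v$ in $G^k$. The load bound therefore shows that $\mathcal F_k$ is $B^{25}$-thin.

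Let $\mathcal F$ be the union of all the $\mathcal F_k$ and the family of Lemma 3. It is $F$-thin with $F=O(B^{25}\log n+\log^5n)$. Take the line partition given by Lemma 1.

*The routes.* Let $d=d_G(u,v)$. If $d\le B$, a shortest path has at most $B$ transfers. Otherwise, choose a power of two $k$ with $d/B\le k<2d/B$. The distance from $u$ to $v$ in $G^k$ is $\lceil d/k\rceil\le B$. By Proposition 2, they are joined by a walk in $G^k$ of cost at most
$$(1+\varepsilon)\lceil d/k\rceil+\varepsilon B\le2B.$$
In particular, this walk has at most $2B$ edges.

Replace each fast edge by its canonical path, of length at most $k$. Replace each other edge by the route of Lemma 3, of length at most $\sigma k$. The resulting route has length at most $k$ times the cost. Since $k<2d/B\le2\varepsilon d$, its length is at most
$$(1+\varepsilon)(d+k)+\varepsilon Bk\le(1+6\varepsilon)d.$$
It has $O(B\log^3n)$ pieces, and each piece contains at most $2F+1$ transfers. The number of transfers is therefore $B^{O(1)}=(\log n)^{O(\log(1/\varepsilon))}$.

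*Running time.* The trials in Lemma 3 can be checked and redrawn until they succeed. For each $k$, the recursion of Proposition 2 makes at most $3^{J+1}=(\log n)^{O(1)}$ calls.

To construct $\mathcal Q$, scan the at most $n^2B$ types once. For each type, look for a candidate whose head avoids all nodes within distance 4 of the heads chosen so far. This is a reachability problem on pairs (node, number of steps), of which there are at most $n(B+1)$. The forbidden set only grows, so the resulting family is maximal. All remaining steps are shortest-path computations and greedy selections. ∎

### A.6 Lower bound

We construct a graph with many long designated paths, called *tracks*. A nearly shortest walk between the ends of a track must follow most of it. At the same time, the tracks branch so often that no choice of clusters is aligned with all of them. The symbols in this subsection are independent of those used above.

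In a *layered* graph, nodes have integer heights and edges join consecutive heights. The *position* of an edge is the height of its lower end. Tracks go straight up from height 0 to the top height.

**The hierarchy.** Fix an integer $\ell\ge11$, and put $b=2\ell-1$. We define layered graphs $G_j$ with heights $0,\dots,b^j$. The graph $G_0$ is $K_{20,20}$, and its tracks are its 400 edges.

Suppose that $G_{j-1}$ has $p$ tracks, numbered $1,\dots,p$, and let $M=\ell p^2$. Construct $G_j$ as follows.

- For each $0\le i<\ell$ and $x\in\mathbb Z_M^2$, take a copy $[i,x]$ of $G_{j-1}$, with its heights raised by $2i\,b^{j-1}$.
- For each $i<\ell-1$, each $x$, and each $a\in\{1,\dots,p\}$, add a new path of length $b^{j-1}$, called a *connector* with label $a$. It joins the top of track $a$ in $[i,x]$ to the bottom of track $a$ in $[i+1,\,x+(a,a^2)]$.
- For each $x$ and $a$, the track $(x,a)$ of $G_j$ follows track $a$ in the copies $[i,\,x+i(a,a^2)]$, and the connectors with label $a$ between them.

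Every node and every edge lies on a track. The numbers $p_j$ of tracks satisfy $p_j=\ell^2p_{j-1}^5$, so $p_j\le(400\sqrt\ell)^{5^j}$.

For a walk $W$, let $D(W)$ be the set of positions of the edges that $W$ traverses downward. A position is *unsafe* for $W$ if it lies within distance $b|Z|$ of some nonempty interval of positions $Z\subseteq D(W)$. Otherwise it is *safe*. By considering the maximal intervals of $D(W)$, we see that at most $(2b+1)|D(W)|$ positions are unsafe. A walk from height 0 to the top crosses each safe position exactly once.

**Lemma 5.** *The graph $G_j$ has the following properties.*

1. *Let $W$ be a walk from the bottom to the top of a track $P$. At every safe position, $W$ uses the edge of $P$.*
2. *Let $e<b^j$ be a position whose base-$b$ digits are all even. Choose a track uniformly at random, and condition on its node at height $e$. Then no edge is its next edge with probability greater than $1/20$.*

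*Proof.* Both statements are immediate for $j=0$. Let $j\ge1$.

For the first statement, fix a safe position $e$, and erase loops from $W$ to make it a path. This can only shrink $D(W)$, and it preserves the unique edge at position $e$. The path traverses completely every connector that it enters. If it went down a connector added at level $j$, then $D(W)$ would contain an interval of $b^{j-1}$ positions, and every position would be unsafe. So it uses exactly $\ell-1$ of these connectors, all upward.

Let $a_1,\dots,a_{\ell-1}$ be their labels, and let $P=(x,a)$. Since $W$ and $P$ have the same ends,
$$\sum_i(a_i,a_i^2)\equiv(\ell-1)(a,a^2)\pmod M.$$
All coordinates on both sides lie in $[0,M)$, so equality holds over the integers. Hence $\sum_i(a_i-a)^2=0$, and $W$ uses exactly the level-$j$ connectors of $P$. If $e$ is a position of one of these connectors, we are done. Otherwise, apply induction to the part of $W$ inside the copy that contains position $e$. This part joins the ends of track $a$, and $e$ is safe for it.

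For the second statement, write $e=2i\,b^{j-1}+e'$ with $e'<b^{j-1}$. For a uniformly random track $(x,a)$, the index $x+i(a,a^2)$ is independent of $a$. So, given the copy in which the track crosses position $e$, it follows a uniformly random track of that copy. Apply induction to $e'$. ∎

Only a small fraction of the positions have all digits even. We remove this defect by a product of shifted copies.

**Lemma 6.** *For every $t\ge1$, there is a layered graph $K$ with $\ell^{O(10^t)}$ nodes and edges, whose tracks have length $L\ge b^t$, such that:*

1. *a walk of length $L+2y$ from the bottom to the top of a track contains all but at most $4\ell y$ edges of that track;*
2. *for every matching of $K$, some track has at most $L/10$ edges in the matching.*

*Proof.* Let $\mathcal T$ be the set of the $2^t$ nonnegative integers below $b^t$ whose base-$b$ digits are all 0 or 1. Its largest element $\tau^*$ is at most $b^t/(b-1)\le b^t/20$. Put $L=b^t+\tau^*$.

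For $\tau\in\mathcal T$, let $K_\tau$ be a copy of $G_t$ raised by $\tau$. Attach to each bottom node a pendant path going down to height 0, and to each top node a pendant path going up to height $L$. Extend the tracks along these paths. Lemma 5(1) still holds in $K_\tau$, because a path between the ends of an extended track consists of the two pendant paths and a path in $G_t$.

A node of $K$ is a tuple of nodes of equal height, one from each $K_\tau$. An edge of $K$ is a tuple of edges of equal position, and it joins the tuple of their lower ends to the tuple of their upper ends. A track of $K$ is a tuple of tracks. Every node and edge of $K$ lies on one of its $p_t^{2^t}$ tracks, which gives the size bound.

A walk in $K$ projects to a walk in each factor with the same sequence of heights, and hence with the same safe positions. By Lemma 5(1), at each safe position it agrees with the track in every factor. A walk of length $L+2y$ has $y$ downward steps, so at most $(2b+1)y\le4\ell y$ positions are unsafe. This proves the first statement.

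For the second, choose a uniformly random track of $K$. Its coordinates are independent. Given a position $e<b^t$, let $\tau\in\mathcal T$ have as digits the parities of the digits of $e$. Then $e-\tau$ has only even digits.

Condition on the node of the track at height $e$. At most one edge of the matching is incident to this node. By Lemma 5(2) applied in $K_\tau$, it is the next edge of the track with probability at most $1/20$. The expected number of matching edges on the track is therefore at most $b^t/20+\tau^*\le L/10$. ∎

*Proof of Theorem 3.* Set
$$\ell=\Big\lfloor\frac1{40\varepsilon}\Big\rfloor,\qquad t=\Big\lfloor\frac{\log\log n}8\Big\rfloor,\qquad \lambda=\Big\lfloor\frac{2s}3\Big\rfloor .$$
Then $\ell\ge25$, $b\ge\varepsilon^{-1/2}$, and $s/2\le\lambda\le2s/3$.

Take $K$ from Lemma 6. Since $10^t\le(\log n)^{0.42}$ and $\log\ell\le\sqrt{\log n}$, it has $n^{o(1)}$ nodes and edges. Replace each edge by a path of length $\lambda\le\sqrt n$. Add one new node adjacent to one node of each component, and attach leaves to it until there are $n$ nodes. Call the resulting connected graph $G$. These additions create no new paths between nodes of the same component.

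Consider an $(s,\varepsilon,\beta)$-downsampling of $G$. Call an edge of $K$ *internal* if its ends are in the same cluster. The internal edges form a matching. Indeed, $K$ is bipartite, so two internal edges with a common end would place in one cluster two nodes at distance $2\lambda\ge s$.

By Lemma 6(2), some track $P$ has at most $L/10$ internal edges. Its ends $u,v$ are at distance $d=\lambda L$ in $G$. Let $h=d_H(\rho(u),\rho(v))$, and suppose for a contradiction that $\beta+1\le\varepsilon d/s$. Then
$$h+1\le(1+2\varepsilon)\,d/s\le\tfrac23(1+2\varepsilon)L<\tfrac45L.\tag{3}$$

By Remark 1, some path from $u$ to $v$ has length at most $(1+2\varepsilon)d$ and changes cluster exactly $h$ times. It is the subdivision of a path in $K$ of length at most $L+2\varepsilon L$. By Lemma 6(1), that path misses at most $4\ell\varepsilon L\le L/10$ edges of $P$. So it contains at least $4L/5$ edges that are not internal, and the cluster changes along each of them. Thus $h\ge4L/5$, contradicting (3).

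We conclude that
$$\beta>\frac{\varepsilon d}{s}-1\ge\frac{\varepsilon\,b^t}2-1\ge\frac12\Big(\frac1\varepsilon\Big)^{t/2-1}-1=(\log n)^{\Omega(\log(1/\varepsilon))}.$$
By Proposition 1, an $(\varepsilon,\beta)$-line partition of $G$ gives an $(s,\varepsilon,2\beta+1)$-downsampling. Hence the same bound holds for line partitions, after adjusting the constant. ∎
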